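\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Inv}{\mathcal{I}}
\newcommand{\Fl}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\size}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Percolation Markov Decision Processes in Stationary Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a percolation Markov decision process, a token moves on $\Z^d$ and collects random payoffs that are known in advance. Gonz\'alez Garc\'ia and Vigeral proved that the uniform value and a $0$-optimal strategy exist when the payoffs are bounded and i.i.d.\ and the transitions are deterministic. We prove this for every stationary payoff field whose negative part has a finite moment of some order $p>d$. No mixing is assumed and the positive part is unrestricted, so the value may be $+\infty$. Each of the finitely many actions may also have a random displacement, with a finitely supported law that depends neither on the position nor on the payoffs. For $d\ge2$ the exponent is sharp: the limit value may fail to exist when $p=d$. When the transitions are deterministic and the value is finite, we show further that a single randomized strategy, stationary and covariant under translations, attains the value almost surely from every initial state.
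\end{abstract}

\tableofcontents

\section{Introduction}

\emph{Percolation games} are due to Garnier and Ziliotto \cite{GZ}. Two players steer a token on $\Z^d$, and the payoffs form a stationary random field that is disclosed before play starts. For oriented games with bounded payoffs that are i.i.d.\ across states, the value of the $n$-stage game converges. Independence cannot be replaced by ergodicity: \cite{GZ} also contains an oriented game on $\Z^3$, with stationary ergodic payoffs in $\{0,1\}$, that has no limit value.

Gonz\'alez Garc\'ia and Vigeral \cite{GV} studied the one-player case, the \emph{percolation Markov decision process} (PMDP). They assume deterministic transitions and bounded payoffs that are i.i.d.\ across both states and actions. Their main theorem \cite[Theorem 2.11]{GV} gives a \emph{$0$-optimal strategy}, that is, one strategy whose average payoff converges to the limit value. In particular the \emph{uniform value} exists. Their proof concatenates optimal strategies of finite horizon, and uses exponential tail bounds to ensure that the blocks eventually stop starting in poor regions. A general stationary environment offers no such bounds.

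In this paper we remove the independence, the boundedness and the determinism of the transitions. Theorem~\ref{thm:main} gives the limit value and a pure $0$-optimal strategy for every stationary payoff field whose negative part is in $L^p$ for some $p>d$. The value may be infinite. Each action may have any finitely supported displacement law, which must be the same at all sites and in all environments. We assume no orientation, controllability or ellipticity. Proposition~\ref{prop:sharp} shows that $p=d$ is not enough when $d\ge2$.

We then look for simple optimal strategies. For oriented i.i.d.\ PMDPs, \cite[Theorem 2.13]{GV} provides a stationary one, built from an enumeration of $\Z^d$. When the transition graph has cycles, there may be no pure stationary $0$-optimal strategy \cite[Remark 3.6]{GV}. Theorem~\ref{thm:stationary} shows that randomization removes this obstruction. Under the same moment condition, if the transitions are deterministic and the value is finite, the value is attained almost surely by applying one fixed randomized rule to the environment seen from the token.

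For deterministic transitions, the existence of the limit value is a law of large numbers in last-passage percolation. Georgiou, Rassoul-Agha and Sepp\"al\"ainen \cite{GRS} proved it, with two variational formulas, for a class of ergodic fields that includes the bounded ones. Like them, we use the duality between invariant densities and approximate gradients that goes back to Kosygina, Rezakhanlou and Varadhan \cite{KRV}. Smoothing the resulting corrector by convolution is an idea of Kosygina and Varadhan \cite{KV}. Here the smoothing kernels are built from the transition laws themselves, so they adapt to any mixture of ballistic and diffusive directions. The stationary strategy comes from an invariant measure whose total mass may be infinite.

\subsubsection*{Outline of the paper}
Section~\ref{sec:model} describes the model and states the results. The two theorems are proved in Section~\ref{sec:proofs}, and the counterexample is built in Section~\ref{sec:sharp}. Section~\ref{sec:lpp} compares our results with the percolation literature. Section~\ref{sec:persp} lists questions that we do not settle.

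\subsubsection*{Notation}
We write $\N=\{0,1,\dots\}$, $t^\pm=\max(\pm t,0)$, $|x|$ for the Euclidean norm, and $e_1,\dots,e_d$ for the standard basis. The set of probabilities on a finite set $I$ is $\Delta(I)$. The letters $L$ and $\ell$ always denote powers of $2$.

\section{Model and main results}\label{sec:model}

\subsection{The model}

A PMDP on $\Z^d$ consists of the following data.
\begin{itemize}
\item A non-empty finite set $I$ of actions and, for each $a\in I$, a probability $q_a$ on $\Z^d$ with finite support.
\item A probability $\Pbb$ on $\Omega=\R^{\Z^d\times I}$, whose coordinates $g_\omega(z,a)$ are the payoffs. It is invariant under the shifts $\tau_x$, defined by $g_{\tau_x\omega}(z,a)=g_\omega(z+x,a)$.
\end{itemize}
The decision maker learns $\omega$, and the token starts at $z_1=z$. At stage $m$ she observes $z_m$, chooses $a_m$ and receives $g_\omega(z_m,a_m)$. Conditionally on $\omega$ and on the past, $z_{m+1}-z_m$ then has law $q_{a_m}$. The transitions are \emph{deterministic} if $I\subset\Z^d$ and $q_a=\delta_a$. Such a PMDP is \emph{oriented} if $0\notin\operatorname{conv}(I)$, in which case no state is visited twice.

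A strategy $\sigma$ assigns, measurably, an element of $\Delta(I)$ to each $\omega$ and each finite history. It is \emph{pure} if it only uses Dirac masses, and \emph{stationary} if it depends only on $\omega$ and the current state. It is \emph{covariant Markov} if $a_m$ is drawn from $\pi_m(\tau_{z_m}\omega)$ for some measurable maps $\pi_m:\Omega\to\Delta(I)$. It is \emph{covariant stationary} if moreover $\pi_m$ does not depend on $m$.

Let $\mathbf P^\omega_{z,\sigma}$ be the law of the play and $\mathbf E^\omega_{z,\sigma}$ the corresponding expectation. Set
\[
\bar g_n=\frac1n\sum_{m=1}^n g_\omega(z_m,a_m),\qquad
\gamma_n^\omega(z,\sigma)=\mathbf E^\omega_{z,\sigma}\,\bar g_n,\qquad
v_n^\omega(z)=\max_\sigma\gamma_n^\omega(z,\sigma).
\]

\begin{definition}
The PMDP has a \emph{limit value} if, for almost every $\omega$ and all $z$, the sequence $v_n^\omega(z)$ has a limit $v^\omega_\infty(z)\in(-\infty,+\infty]$. A strategy $\sigma$ is then \emph{$0$-optimal} if, for almost every $\omega$ and all $z$,
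\[
\gamma_n^\omega(z,\sigma)\to v_\infty^\omega(z).
\]
It is \emph{pathwise $0$-optimal} if, for almost every $\omega$ and all $z$, we have $\bar g_n\to v_\infty^\omega(z)$ almost surely under $\mathbf P^\omega_{z,\sigma}$.
\end{definition}

For deterministic transitions and pure strategies, both notions reduce to that of \cite{GV}. A $0$-optimal strategy guarantees every number below $v_\infty^\omega(z)$ in all sufficiently long horizons, so its existence implies that of the uniform value.

\subsection{Effective dimension and flows}

Let $G\subset\Z^d$ be the group generated by the supports of the $q_a$, and let $D$ be its rank. Let $W$ be the linear span of the means $\mu_a=\sum_y q_a(y)y$. The \emph{effective dimension} is
\[
\kappa=\tfrac12\,(D+\dim W)\le d .
\]
It equals $D$ for deterministic transitions and $D/2$ for centered ones.

For a function $\psi$ on $\Omega$ we abbreviate $\psi\circ\tau_x$ to $\psi(x)$. We put $g_a(\omega)=g_\omega(0,a)$. Our hypothesis is
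\begin{equation}\tag{H}\label{H}
\text{there is }p>\max(1,\kappa)\text{ such that }\E\big[(g_a^-)^p\big]<\infty\text{ for all }a\in I.
\end{equation}
Any $p>d$ will do. In particular, \eqref{H} holds for all payoffs that are bounded below.

Let $\Inv$ be the $\sigma$-algebra of events that are invariant, up to null sets, under $\tau_x$ for all $x\in G$. The transition operators and their adjoints are
\[
P_a\psi=\sum_y q_a(y)\psi(y),\qquad P_a^*\psi=\sum_y q_a(y)\psi(-y).
\]
They commute with one another.

\begin{definition}
A \emph{flow} is a family $f=(f_a)_{a\in I}$ of measurable functions $\Omega\to[0,\infty)$ whose sum $F=\sum_a f_a$ satisfies
\[
F=\sum_a P_a^*f_a\qquad\text{almost surely.}
\]
It is \emph{positive} if $f_a>0$ almost surely for every $a$. We denote by $\Fl$ the set of bounded flows with $\E[F\mid\Inv]=1$.
\end{definition}

One may view $f_a(z)$ as the rate at which $a$ is played at $z$. Constant non-negative families are flows. So are sums of flows, finite almost sure limits of flows, and products of a flow with a non-negative $\Inv$-measurable function. Define
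\begin{equation}\label{eq:V}
J(f)=\E\Big[\sum_a f_ag_a\,\Big|\,\Inv\Big],\qquad V=\operatorname*{ess\,sup}_{f\in\Fl}J(f).
\end{equation}
This is the essential supremum of a family of random variables. Under \eqref{H}, $V$ is an $\Inv$-measurable random variable with values in $(-\infty,+\infty]$.

\subsection{Main results}

The first theorem contains \cite[Theorem 2.11]{GV}, which is the case of deterministic transitions and bounded i.i.d.\ payoffs.

\begin{theorem}\label{thm:main}
Every PMDP satisfying \eqref{H} has a limit value, given by $v^\omega_\infty(z)=V(\tau_z\omega)$. There is a pure covariant Markov strategy that is both $0$-optimal and pathwise $0$-optimal. In particular, the uniform value exists. If $\Pbb$ is ergodic under $G$, the value is deterministic and does not depend on $z$.
\end{theorem}

Ergodicity under $G$ holds, for instance, when $G\ne\{0\}$ and the vectors $(g_\omega(z,a))_{a\in I}$ are i.i.d.\ in $z$, with any dependence between actions. This is the setting asked about in \cite[Section 7, item 2]{GV}.

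The second theorem dispenses with the stage number.

\begin{theorem}\label{thm:stationary}
Consider a PMDP with deterministic transitions that satisfies \eqref{H}, and suppose that $V<\infty$ almost surely. Then it has a covariant stationary strategy, possibly randomized, that is pathwise $0$-optimal. If the PMDP is oriented, it also has a pure stationary $0$-optimal strategy, not necessarily covariant.
\end{theorem}

When the payoffs are bounded below, Fatou's lemma shows that the covariant stationary strategy is $0$-optimal as well. The last result concerns the exponent in \eqref{H}.

\begin{proposition}\label{prop:sharp}
Let $d\ge2$ and $I=\{e_1,\dots,e_d\}$, with deterministic transitions, so that $\kappa=d$. There is a stationary ergodic payoff field with $\E|g_a|^d<\infty$ for all $a$ such that, almost surely,
\[
\liminf_n v_n(0)\le0\qquad\text{and}\qquad\limsup_n v_n(0)\ge1 .
\]
\end{proposition}

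\section{Proof of the optimality results}\label{sec:proofs}

We assume \eqref{H} throughout this section. For the values and for covariant strategies, stationarity allows us to consider only the initial state $0$. The token then stays in $G$, and we only use the invariance of $\Pbb$ under $G$. We may therefore condition $\Pbb$ on an event of $\Inv$ of positive probability. This preserves \eqref{H} and leaves $V$ unchanged on that event.

If $G=\{0\}$, then $V=\max_a g_a$ and both theorems are immediate. Otherwise we identify $G$ with $\Z^D$ by a linear change of coordinates. The positive constants $C,c$ depend only on $(q_a)$ and $p$, and may change from line to line. We put $\beta=\kappa/p<1$.

We use three classical results.
\begin{itemize}
\item \emph{Birkhoff's theorem} \cite[Chapter 1]{Kr}. For a measure-preserving map of a $\sigma$-finite space, the ergodic averages of $\psi\in L^1$ converge almost everywhere. The limit is invariant and integrable, and has the same integral as $\psi$ over every invariant set of finite measure. If $\psi\in L^p$ with $p>1$, the supremum of the absolute values of the averages is in $L^p$.
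\item \emph{Tempelman's maximal inequality} (see \cite[Section 6.4]{Kr} or \cite{Li}). Let $(B_t)$ be an increasing F{\o}lner sequence in $\Z^D$ with $\sup_t|B_t-B_t|/|B_t|<\infty$. For every probability-preserving action, the operator $\psi\mapsto\sup_t|B_t|^{-1}\sum_{x\in B_t}|\psi(x)|$ is of weak type $(1,1)$.
\item \emph{Koml\'os's theorem} \cite{Ko}. An $L^1$-bounded sequence of random vectors in $\R^I$ has a subsequence whose Ces\`aro means converge almost surely to an integrable limit.
\end{itemize}

\subsection{Averaging at the scale of the token}\label{sec:averaging}

This subsection does not involve the payoffs. In $n$ stages the token moves a distance $O(n)$ along $W$, and typically $O(\sqrt n)$ across it. We therefore set
\[
\size{x}=|x|+\operatorname{dist}(x,W)^2,\qquad w_L(x)=1+\size{x}/L,\qquad B_t=\{x\in\Z^D:\size{x}\le t\}.
\]
We have $\size{x+y}\le2(\size x+\size y)$, so $w_L(x+y)\le2w_L(x)w_L(y)$ and $B_t-B_t\subset B_{4t}$.

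For $t\ge1$, the set $B_t$ consists of the lattice points of a symmetric convex body. This body is comparable to the product of a ball of radius $t$ in $W$ and a ball of radius $\sqrt t$ in $W^\perp$. Hence $(B_t)$ is a F{\o}lner family and $ct^\kappa\le|B_t|\le Ct^\kappa$. Tempelman's inequality gives
\begin{equation}\label{eq:max}
\Pbb(M\psi>\lambda)\le\frac{C\,\E|\psi|}{\lambda},\qquad\text{where}\quad M\psi=\sup_{t\ge1}t^{-\kappa}\sum_{x\in B_t}|\psi(x)|.
\end{equation}

Let $t\ge1$, and let $X$ be the displacement after $n\le t$ stages of any strategy. Then $|X|\le Ct$, and the projection of the position on $W^\perp$ is a martingale with bounded increments. By the Azuma--Hoeffding inequality,
\begin{equation}\label{eq:tail}
\mathbf P(\size X\ge s)\le Ce^{-cs/t},\qquad\text{and so}\qquad
\mathbf E\big[w_L(X)^\alpha\big]\le C(1+t/L)^\alpha\quad(0\le\alpha\le\kappa).
\end{equation}

A \emph{word of length $n$} is a product $P_{a_1}\cdots P_{a_n}$. We identify an operator $K\psi=\sum_yK(y)\psi(y)$ with its kernel $K(\cdot)$. The kernel of a word is the law of a displacement, so \eqref{eq:tail} applies to it. Define
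\[
S_L=\prod_{a\in I}\Big(\frac1L\sum_{i=0}^{L-1}P_a^i\Big)^{D+1},\qquad K_L=S_1S_2S_4\cdots S_L .
\]
Both are convex combinations of words of length at most $CL$, and $K_1=\Id$.

\begin{lemma}\label{lem:kernel}
For all $L$ and $y$, we have $K_L(y)\le CL^{-\kappa}e^{-c\size y/L}$.
\end{lemma}

\begin{proof}
For $\theta\in[-\pi,\pi]^D$, let $\hat q_a(\theta)=\sum_yq_a(y)e^{i\theta\cdot y}$ and $\rho(\theta)=\max_a|1-\hat q_a(\theta)|$. The supports generate $\Z^D$, so the function
\[
\sum_a\operatorname{Re}(1-\hat q_a(\theta))=\sum_{a,y}q_a(y)(1-\cos\theta\cdot y)
\]
vanishes only at $0$, and its Hessian there is positive definite. Thus $\rho(\theta)\ge c|\theta|^2$. Since $|\hat q_a(\theta)-1-i\theta\cdot\mu_a|\le C|\theta|^2$, we also get $|\theta\cdot\mu_a|\le C\rho(\theta)$ for all $a$. If $\theta'$ and $\theta''$ are the projections of $\theta$ on $W$ and $W^\perp$, it follows that
\[
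\rho(\theta)\ge c\big(|\theta'|+|\theta''|^2\big).
\]
Summing the geometric series gives $|\hat S_L(\theta)|\le\min\{1,2/(L\rho(\theta))\}^{D+1}$. By Fourier inversion,
\[
\sup_yS_L(y)\le C\int_{\R^D}\big(1+L|\theta'|+L|\theta''|^2\big)^{-D-1}d\theta\le CL^{-\kappa},
\]
where we rescaled $\theta'$ by $L$ and $\theta''$ by $\sqrt L$.

The lemma is trivial for $L=1$. For $L\ge2$, write $K_L(y)=\sum_xS_L(x)K_{L/2}(y-x)$. Both kernels on the right are bounded by $CL^{-\kappa}$, because $S_{L/2}$ is a factor of $K_{L/2}$. In each term, $\size x$ or $\size{y-x}$ is at least $\size y/4$. We conclude by \eqref{eq:tail}.
\end{proof}

The next lemma is an ergodic theorem that is uniform over the region which the token can explore. Set
\[
N_L\psi=\sup_{x\in\Z^D}w_L(x)^{-\kappa}\,\big|(K_L\psi)(x)\big|.
\]

\begin{lemma}\label{lem:uniform}
For $\psi\in L^1$, we have $\sup_LN_L\psi\le CM\psi$. If $\E[\psi\mid\Inv]=0$, then as $L\to\infty$ we have $N_L\psi\to0$ almost surely and $K_L\psi\to0$ in $L^1$.
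\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:kernel} and group the points $y$ according to the integer part of $\size{y-x}/L$. This gives
\[
|(K_L\psi)(x)|\le CL^{-\kappa}\sum_{i\ge1}e^{-ci}\sum_{y\in B_{2(\size x+iL)}}|\psi(y)|\le Cw_L(x)^\kappa M\psi .
\]

Let $\mathcal D$ be the space of functions $\sum_a(P_a-\Id)\chi_a$ with all $\chi_a$ bounded. Since $L^{-1}\sum_{i<L}P_a^i$ is a factor of $K_L$, we have $\|K_L\psi\|_\infty=O(1/L)$ for $\psi\in\mathcal D$. By \eqref{eq:max}, and because $K_L$ contracts $L^1$, it remains to show that $\mathcal D$ is dense in $\{\psi\in L^1:\E[\psi\mid\Inv]=0\}$.

Suppose that $\varphi\in L^\infty$ annihilates $\mathcal D$. Then $P_a^*\varphi=\varphi$ for all $a$, so
\[
\sum_yq_a(y)\,\E\big[(\varphi(-y)-\varphi)^2\big]=2\,\E\big[\varphi(\varphi-P_a^*\varphi)\big]=0 .
\]
Hence $\varphi$ is $\Inv$-measurable, and it annihilates every $\psi$ with $\E[\psi\mid\Inv]=0$. Density follows from the Hahn--Banach theorem.
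\end{proof}

\begin{definition}
A family $h=(h_a)_{a\in I}$ of integrable functions is \emph{closed} if, for all $a,b\in I$,
\[
\E[h_a\mid\Inv]=0\qquad\text{and}\qquad(P_a-\Id)h_b=(P_b-\Id)h_a .
\]
\end{definition}

The basic example is $h_a=(P_a-\Id)u$ with $u\in L^1$. We now show that every closed family has this form up to the error $K_Lh_a$, with a one-sided bound on the potential.

\begin{lemma}\label{lem:potential}
Let $h$ be closed, with $h_a^+\in L^p$ for all $a$. There are functions $\Phi_L\in L^1$ such that
\begin{equation}\label{eq:decomp}
h_a=K_Lh_a-(P_a-\Id)\Phi_L\qquad(a\in I).
\end{equation}
Moreover, there is a finite random variable $Z\ge0$ such that, almost surely,
\begin{equation}\label{eq:Phi}
\Phi_L(0)/L\to0,\qquad\text{and}\qquad\Phi_L(x)\le ZL\,w_L(x)^\beta\quad\text{for all }L\text{ and }x.
\end{equation}
\end{lemma}

\begin{proof}
Each word telescopes: $P_{a_1}\cdots P_{a_n}-\Id=\sum_iP_{a_1}\cdots P_{a_{i-1}}(P_{a_i}-\Id)$. We can therefore write
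\[
S_\ell-\Id=\sum_{b\in I}U_{\ell,b}(P_b-\Id),
\]
where $U_{\ell,b}$ is a combination of words of length at most $C\ell$, with non-negative coefficients of sum at most $C\ell$. By \eqref{eq:tail},
\begin{equation}\label{eq:U}
\sum_yU_{\ell,b}(y)\,w_{\ell/2}(x+y)^\alpha\le C\ell\,w_\ell(x)^\alpha\qquad(0\le\alpha\le\kappa).
\end{equation}
Define
\[
\Phi_L=\sum_{2\le\ell\le L}\ \sum_{b\in I}U_{\ell,b}K_{\ell/2}h_b .
\]
The operators commute and $h$ is closed, so
\[
(P_a-\Id)\Phi_L=\sum_\ell K_{\ell/2}\sum_bU_{\ell,b}(P_b-\Id)h_a=\sum_\ell(K_\ell-K_{\ell/2})h_a=K_Lh_a-h_a .
\]
This is \eqref{eq:decomp}.

By \eqref{eq:U} with $x=0$ and $\alpha=\kappa$, we have $|\Phi_L(0)|\le C\sum_{2\le\ell\le L}\ell\max_bN_{\ell/2}h_b$. The sum runs over powers of $2$, so it is $o(L)$ by Lemma~\ref{lem:uniform}.

Finally, let $Z_0=\max_b\big(M[(h_b^+)^p]\big)^{1/p}$, which is finite by \eqref{eq:max}. Jensen's inequality and Lemma~\ref{lem:uniform} give
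\[
(K_{\ell/2}h_b)(x)\le\big(K_{\ell/2}[(h_b^+)^p](x)\big)^{1/p}\le CZ_0\,w_{\ell/2}(x)^\beta .
\]
The kernels $U_{\ell,b}$ are non-negative. Using \eqref{eq:U} and $\beta<1$, we obtain
\[
\Phi_L(x)\le CZ_0\sum_{\ell\le L}\ell^{1-\beta}(\ell+\size x)^\beta\le CZ_0L^{1-\beta}(L+\size x)^\beta .\qedhere
\]
\end{proof}

\subsection{An upper bound on the values}\label{sec:upper}

\begin{lemma}\label{lem:dual}
Suppose that $V$ is bounded. Then each $g_a$ is integrable, and there is a closed family $h$ such that $g_a+h_a\le V$ almost surely for all $a$. In particular $h_a^+\in L^p$.
\end{lemma}

\begin{proof}
The constant flow carried by the action $a$ gives $\E[g_a\mid\Inv]\le V$. Since $g_a^-$ is integrable, so is $g_a$.

We claim that $(g_a-V)_a$ lies in the closure in $(L^1)^I$ of the convex cone
\[
\big\{(u-P_au-s_a)_a:\ u,s_a\in L^1,\ s_a\ge0\big\}.
\]
Otherwise some $f\in(L^\infty)^I$ is non-positive on this cone and satisfies $\E\sum_af_a(g_a-V)>0$. Varying $s$ shows that $f_a\ge0$, and varying $u$ shows that $f$ is a flow. Adding a small positive constant to each $f_a$ preserves the strict inequality. After this change, $\tilde f=f/\E[F\mid\Inv]$ belongs to $\Fl$, and
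\[
\E\sum_af_a(g_a-V)=\E\Big[\E[F\mid\Inv]\,\big(J(\tilde f)-V\big)\Big]\le0 .
\]
This contradiction proves the claim.

There are thus $u_j\in L^1$ and random variables $\eta_j\ge0$, with $\sum_j\E\eta_j<\infty$, such that the closed families $h^j_a=(P_a-\Id)u_j$ satisfy
\[
V-g_a+\eta_j-h_a^j\ge0 .
\]
Since $\E h_a^j=0$, they are bounded in $L^1$. By Koml\'os's theorem, the Ces\`aro means of a subsequence converge almost surely to an integrable family $h'$. As $\eta_j\to0$ almost surely, we have $g_a+h'_a\le V$. The relations $(P_a-\Id)h'_b=(P_b-\Id)h'_a$ hold because they involve only finitely many translates.

Fatou's lemma, applied to the Ces\`aro means of the last display, gives $\E[h'_a\one_B]\ge0$ for every $B\in\Inv$. Hence $h_a=h'_a-\E[h'_a\mid\Inv]$ is closed and satisfies $h_a\le h'_a$.
\end{proof}

\begin{proposition}\label{prop:upper}
Almost surely, $\limsup_nv_n(0)\le V$.
\end{proposition}

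\begin{proof}
There is nothing to prove on $\{V=\infty\}$. By conditioning on $\{j\le V<j+1\}$, $j\in\Z$, we may assume that $V$ is bounded. Take $h$ from Lemma~\ref{lem:dual} and $\Phi_L$ from Lemma~\ref{lem:potential}. Almost surely, at every site and for every $L$ and $a$,
\[
g_a\le V-K_Lh_a+(P_a-\Id)\Phi_L .
\]
Along the play of any strategy, the last term telescopes in expectation. Thus
\[
n\gamma_n^\omega(0,\sigma)\le nV+\max_aN_Lh_a\sum_{m=1}^n\mathbf E^\omega_{0,\sigma}\big[w_L(z_m)^\kappa\big]+\mathbf E^\omega_{0,\sigma}\big[\Phi_L(z_{n+1})\big]-\Phi_L(0).
\]
Fix $\varepsilon\in(0,1)$. For large $n$, choose $L$ with $\varepsilon n\le L<2\varepsilon n$. The bounds \eqref{eq:tail} are uniform in $\sigma$, so with \eqref{eq:Phi} they give
\[
v_n(0)\le V+C\varepsilon^{-\kappa}\max_aN_Lh_a+CZ\varepsilon^{1-\beta}+|\Phi_L(0)|/n .
\]
By Lemma~\ref{lem:uniform} and \eqref{eq:Phi}, $\limsup_nv_n(0)\le V+CZ\varepsilon^{1-\beta}$. We let $\varepsilon$ tend to $0$.
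\end{proof}

\subsection{Existence of the limit value and of a $0$-optimal strategy}

A positive flow $f$ defines a covariant stationary strategy $\pi^f$, which plays $a$ at $z$ with probability $f_a(z)/F(z)$. For integrable $F$, the next lemma is the classical argument on the environment seen from the particle \cite{Kz}. We will also need it for flows of infinite mass.

\begin{lemma}\label{lem:flow}
Let $f$ be a positive flow, and let $\psi_a\ge0$ satisfy $\E\sum_af_a\psi_a<\infty$. For almost every $\omega$, almost surely under $\pi^f$,
\[
\frac1n\sum_{m=1}^n\psi_{a_m}(z_m)\longrightarrow\frac{\E[\sum_af_a\psi_a\mid\Inv]}{\E[F\mid\Inv]},
\]
where the ratio is $0$ if the denominator is infinite. If moreover $f\in\Fl$, then $\bar g_n\to J(f)$ in the same sense.
\end{lemma}

\begin{proof}
The environments $\omega_m=\tau_{z_m}\omega$ form a Markov chain with operator $Q=\sum_a(f_a/F)P_a$. The flow equation says that the $\sigma$-finite measure $F\,d\Pbb$ is invariant. We start the chain from this measure and apply Birkhoff's theorem to the shift on the sequences $(\omega_m,a_m)_{m\ge1}$. The averages converge to a shift-invariant limit $Y\ge0$. Its mean $y(\omega)$ given $\omega_1=\omega$ satisfies $\E[Fy]<\infty$ and, by the Markov property, $Qy=y$.

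Let $t>0$ be rational. Jensen's inequality gives $Q(y-t)^+\ge(y-t)^+$. Both sides have the same finite integral against $F\,d\Pbb$, so they are equal almost surely. Now $Q$ gives positive weight to every $x$ in the union of the supports of the $q_a$. The corresponding values $y(x)$ therefore cannot lie strictly on both sides of $t$. As $t$ is arbitrary, these values all coincide, and they equal their average $Qy=y$. Hence $y$ is $\Inv$-measurable.

The conditional mean of $Y$ given the history up to $\omega_m$ is $y(\omega_m)=y(\omega)$. By martingale convergence, $Y=y(\omega)$ almost surely. On $\{\E[F\mid\Inv]=\infty\}$, the bound $\E[Fy]<\infty$ forces $y=0$. If $B\in\Inv$ and $\E[F\one_B]<\infty$, Birkhoff's theorem gives $\E[Fy\one_B]=\E[\one_B\sum_af_a\psi_a]$. This identifies $y$ on $\{\E[F\mid\Inv]<\infty\}$.

For the last assertion, we apply the result to $g^-$ and to $\min(g^+,j)$, $j\in\N$. This gives $\liminf\bar g_n\ge J(f)$, which suffices where $J(f)=\infty$. Elsewhere, we also apply it to $g^+$ multiplied by the indicator of $\{\E[\sum_af_ag_a^+\mid\Inv]\le j\}$.
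\end{proof}

As in \cite{GV}, the optimal strategy is built block by block. Our blocks follow flows. This keeps the law of the environment seen from the token below a multiple of $\Pbb$ that does not depend on the lengths of the blocks.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the flows.} Two flows $f,f'\in\Fl$ can be glued along the invariant event $\{J(f)\ge J(f')\}$. The family $\{J(f):f\in\Fl\}$ is therefore stable under maxima, and
\begin{equation}\label{eq:increasing}
\text{there is a sequence in }\Fl\text{ along which }J\text{ increases to }V\text{ almost surely.}
\end{equation}
Mix its $k$th term with the uniform flow $f^0_a=1/|I|$, giving the latter weight $1/(k+1)$. We obtain flows $f^k\in\Fl$, $k\ge1$, that are bounded away from $0$ and satisfy $J_k:=J(f^k)\to V$ and $J_k\le V$. Put
\[
b_k=\min(J_k,k),\qquad \Lambda_k=\prod_{j<k}\frac{\operatorname{ess\,sup}F^j}{\operatorname{ess\,inf}F^j}.
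\]

\emph{Step 2: the blocks.} Draw $\omega$ from $\Pbb$ and play $\pi^{f^k}$ from the origin. For $T\ge0$, set
\[
X_k(T)=\sup_{n\ge1}\frac{n(b_k-\bar g_n)^+}{T+n},\qquad
X'_k(T)=\sup_{n\ge1}\frac{n(\bar g_n-J_k)^+}{T+n}.
\]
By Lemma~\ref{lem:flow}, both are almost surely finite and decrease to $0$ as $T\to\infty$. Moreover,
\[
X_k(0)\le k+\sup_n\frac1n\sum_{m=1}^ng^-_{a_m}(z_m).
\]
Since $f^k$ is bounded, \eqref{H} and the $L^p$ maximal bound make the right side integrable when $\omega$ has law $F^kd\Pbb$. Since $F^k$ is bounded away from $0$, it is also integrable when $\omega$ has law $\Pbb$. We can therefore choose integers $0=T_1<T_2<\cdots$ such that, for $k\ge2$,
\begin{equation}\label{eq:T}
\Lambda_k\,\E X_k(T_k)\le2^{-k},\qquad \Lambda_k\,\Pbb\big(X'_k(T_k)>2^{-k}\big)\le2^{-k}.
\end{equation}
Here and in \eqref{eq:sum}, $\Pbb$ and $\E$ also integrate over the play.

Consider the strategy that follows $\pi^{f^k}$ during block $k$, made of the stages $T_k+1,\dots,T_{k+1}$. Suppose that at the start of block $k$ the environment seen from the token has density at most $\Lambda_k$ with respect to $\Pbb$. This density is then at most $\Lambda_kF^k/\operatorname{ess\,inf}F^k$. By invariance, the latter bound persists throughout the block, so the density is at most $\Lambda_{k+1}$ at its end. By induction, the supposition holds for every $k$.

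Let $\zeta_k$ and $\zeta'_k$ be defined like $X_k(T_k)$ and $X'_k(T_k)$, using the payoffs of block $k$ and only the indices $n\le T_{k+1}-T_k$. The density bound, \eqref{eq:T} and the Borel--Cantelli lemma give
\begin{equation}\label{eq:sum}
\E\sum_k\zeta_k<\infty,\qquad\text{and}\qquad\sum_k\zeta'_k<\infty\quad\text{almost surely.}
\end{equation}

\emph{Step 3: a pure strategy.} Order $I$, and perform the lottery of stage $m$ by applying its quantile function to a uniform variable $\xi_m$. The $\xi_m$ are independent of each other, of $\omega$ and of the noise in the transitions. By Fubini's theorem, \eqref{eq:sum} remains true when $(\xi_m)$ is frozen at almost any deterministic sequence. Fix such a sequence. The result is a pure covariant Markov strategy $\sigma$.

\emph{Step 4: optimality.} Given a horizon $n$, let $n_k$ be the number of the first $n$ stages that belong to block $k$. If $n_k>0$, then $(T_k+n_k)/n\le\delta_{k,n}:=\min(1,T_{k+1}/n)$. The functions $b_k$ and $J_k$ are $\Inv$-measurable, hence constant along the play. Consequently,
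\begin{equation}\label{eq:sandwich}
\sum_k\frac{n_k}n\,b_k-\sum_k\delta_{k,n}\zeta_k\ \le\ \bar g_n\ \le\ V+\sum_k\delta_{k,n}\zeta'_k .
\end{equation}
The first sum tends to $V$, because the $b_k$ are finite and tend to $V$, while $n_k/n\to0$ for each $k$. The other two sums tend to $0$ by \eqref{eq:sum} and dominated convergence. Thus $\bar g_n\to V$ almost surely.

For almost every $\omega$, we also have $\sum_k\mathbf E^\omega_{0,\sigma}\zeta_k<\infty$. Taking expectations in the first inequality of \eqref{eq:sandwich} gives $\liminf_n\gamma^\omega_n(0,\sigma)\ge V$. Since $\gamma_n^\omega(0,\sigma)\le v^\omega_n(0)$, Proposition~\ref{prop:upper} shows that both sequences converge to $V$. Applying this to $\tau_z\omega$ for each $z\in\Z^d$ covers all initial states. Finally, $V$ is constant when $\Inv$ is trivial.
\end{proof}

\subsection{Existence of a covariant stationary optimal strategy}

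The proof distinguishes two cases. If nearly optimal flows have a non-zero limit, the decision maker follows that limit. Otherwise they concentrate on smaller and smaller sets. A subsequence can then be summed into a flow that has infinite mass but finite total loss.

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
Covariant stationary rules can be glued along the invariant events $\{j\le V<j+1\}$, so we may assume that $V$ is bounded. Take $h$ from Lemma~\ref{lem:dual} and define the \emph{loss}
\[
s_a=V-g_a-h_a\ge0 .
\]
It is integrable.

\emph{Step 1: it suffices to make the average loss vanish.} We claim that, for almost every $\omega$, every play from the origin satisfies
\begin{equation}\label{eq:hsmall}
\limsup_n\frac1n\sum_{m=1}^nh_{a_m}(z_m)\le0 .
\end{equation}
The transitions are deterministic, so each $P_a$ is an invertible shift. The $P_a^{-1}$ are the transition operators of the reversed steps, for which $G$, $\Inv$ and $\kappa$ are unchanged. Put $\tilde h_a=P_a^{-1}h_a$. The expression
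\[
(P_a^{-1}-\Id)\tilde h_b=-P_a^{-1}P_b^{-1}(P_a-\Id)h_b
\]
is symmetric in $a$ and $b$, so $\tilde h$ is closed for the reversed steps. Apply Lemma~\ref{lem:potential} to it, and mark the resulting objects with a tilde. Composing \eqref{eq:decomp} with $P_a$ gives
\[
h_a(z)=(\tilde K_L\tilde h_a)(z+a)+\tilde\Phi_L(z+a)-\tilde\Phi_L(z).
\]
Here $W=\R^D$, so $\size{z_m}\le Cn$ for $m\le n+1$. Fix $\varepsilon\in(0,1)$ and sum along the play, with $\varepsilon n\le L<2\varepsilon n$. We obtain
\[
\frac1n\sum_{m=1}^nh_{a_m}(z_m)\le C\varepsilon^{-\kappa}\max_a\tilde N_L\tilde h_a+C\tilde Z\varepsilon^{1-\beta}+|\tilde\Phi_L(0)|/n .
\]
Letting $n\to\infty$ and then $\varepsilon\to0$ proves \eqref{eq:hsmall}.

Every play also satisfies $\bar g_n\le v_n(0)$, and $v_n(0)\to V$. Since $g_a=V-s_a-h_a$, it is now enough to find a covariant stationary strategy under which
\begin{equation}\label{eq:loss}
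\frac1n\sum_{m=1}^ns_{a_m}(z_m)\to0\qquad\text{almost surely.}
\end{equation}

\emph{Step 2: flows of small loss.} Let $f\in\Fl$. The flow equation gives $\E\sum_af_a(P_a-\Id)\Phi_L=0$. By \eqref{eq:decomp} and Lemma~\ref{lem:uniform},
\[
\E\sum_af_ah_a=\E\sum_af_aK_Lh_a\longrightarrow0\qquad(L\to\infty).
\]
Hence $\E\sum_af_as_a=\E[V-J(f)]$. By \eqref{eq:increasing} and monotone convergence, there are $f^k\in\Fl$, $k\ge1$, with $\E\sum_af^k_as_a\to0$.

These flows are bounded in $L^1$, and $\Fl$ is convex. By Koml\'os's theorem, we may replace them by the Ces\`aro means of a subsequence and assume that $f^k\to f^\infty$ almost surely. The limit is a flow, and Fatou's lemma gives $\sum_af^\infty_as_a=0$ almost surely. We define the rule separately on the invariant event
\[
B=\big\{\Pbb(F^\infty>0\mid\Inv)>0\big\}
\]
and on its complement.

\emph{Step 3: the rule on $B$.} At a site $z$ with $F^\infty(z)=0$, choose an action uniformly. At any other site, choose $a$ with probability $f_a^\infty(z)/F^\infty(z)$.

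Apply Lemma~\ref{lem:flow} to the uniform flow $f^0$ and to $\psi_a=\one_{\{F^\infty>0\}}$. It shows that on $B$ the token almost surely reaches a site where $F^\infty>0$. It then stays among such sites, because the flow equation gives $F^\infty(z+a)\ge f_a^\infty(z)$. From that stage on the loss is zero, and \eqref{eq:loss} holds.

\emph{Step 4: the rule on $B^c$.} On $B^c$ we have $F^k\to0$ almost surely. After passing to a subsequence, we may assume that
\[
\Pbb\big(B^c\cap\{F^k>2^{-k}\}\big)\le2^{-k},\qquad\E\sum_af^k_as_a\le2^{-k}.
\]
By the Borel--Cantelli lemma,
\[
f=f^0+\one_{B^c}\sum_{k\ge1}f^k
\]
is almost surely finite. It is a positive flow with $\E\sum_af_as_a<\infty$. Each $f^k$ satisfies $\E[F^k\mid\Inv]=1$, so $\E[F\mid\Inv]=\infty$ on $B^c$. By Lemma~\ref{lem:flow}, the strategy $\pi^f$ satisfies \eqref{eq:loss} on $B^c$. This proves the first assertion.

\emph{Step 5: the oriented case.} We return to the unconditioned law $\Pbb$ and to the glued rule. Attach independent uniform variables $\xi_x$ to the sites $x\in\Z^d$, and use $\xi_x$ to perform the lottery at $x$. No site is visited twice, so the law of the play is unchanged, whatever the initial state. By Fubini's theorem, we can freeze $(\xi_x)$ so that $\bar g_n\to v^\omega_\infty(z)$ for almost every $\omega$ and every initial state $z$. The resulting strategy is pure and stationary.
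\end{proof}

\begin{example}
Let $d=1$ and $I=\{0,1\}$, with i.i.d.\ payoffs that are uniform on $(0,1)$. The value is $1$, and no pure stationary strategy attains it \cite[Remark 3.6]{GV}. Randomization is therefore needed in Theorem~\ref{thm:stationary}. Consider the flow $f_1=1$, $f_0=g_0/(1-g_0)$. It satisfies $\E F=\infty$ and $\E\sum_af_a(1-g_a)=1$. By Lemma~\ref{lem:flow} with $\psi_a=1-g_a$, the following rule is pathwise $0$-optimal: stay at $z$ with probability $g_\omega(z,0)$, and move right otherwise.
\end{example}

\section{The case of the critical exponent}\label{sec:sharp}

The payoffs in our example are increments of a stationary function with rare, tall peaks. Logarithmic peaks have gradients of small $d$-energy. The same obstruction appears in the ergodic theorem for cocycles of Boivin and Derriennic \cite{BD}.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For $R\ge2$, let
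\[
\varphi_R(x)=\Big(1-\frac{\log(1+|x|)}{\log(1+R)}\Big)^+ .
\]
Its increments at $x$ vanish for $|x|>R+1$, and are $O\big(1/((1+|x|)\log R)\big)$ otherwise. Hence
\[
\sum_{x\in\Z^d}\sum_{a\in I}|\varphi_R(x+a)-\varphi_R(x)|^d=O\big((\log R)^{1-d}\big).
\]
Since $d\ge2$, we can choose $R_k$ for which this sum is at most $2^{-k}$. Put $m_0=0$. Choose increasing integers $n_k$ recursively, with $m_k=kn_k$, so that
\begin{equation}\label{eq:scales}
(m_{k-1}+R_k)^d\,k\,n_k^{-d}\le2^{-k}.
\end{equation}
Independently for all $k\ge1$ and $x\in\Z^d$, give $x$ a mark of level $k$ with probability $kn_k^{-d}$. Let $\xi_k(x)$ be the indicator of this mark, and set
\[
u(z)=\sup_{k,x}\,n_k\,\xi_k(x)\,\varphi_{R_k}(z-x),\qquad g(z,a)=u(z+a)-u(z).
\]

By \eqref{eq:scales} and the Borel--Cantelli lemma, for all large $k$ no mark of level $k$ lies within distance $m_{k-1}+R_k$ of the origin. So $u$ is finite everywhere and, for all large $k$,
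\begin{equation}\label{eq:low}
0\le u(z)\le n_k\qquad\text{whenever }|z|\le m_k .
\end{equation}
The field $g$ is a shift-covariant function of an i.i.d.\ field, so it is stationary and ergodic. A difference of suprema is bounded by the supremum of the absolute differences. Therefore
\[
\E|g(0,a)|^d\le\sum_kn_k^d\cdot kn_k^{-d}\cdot2^{-k}<\infty .
\]

The payoffs telescope along every play, so
\[
v_n(0)=\frac1n\Big(\max\{u(x):x\in\N^d,\ x_1+\dots+x_d=n\}-u(0)\Big).
\]
By \eqref{eq:low}, $v_{m_k}(0)\le1/k$ for all large $k$.

On the other hand, for some $c>0$ and all large $k$, at least $cn_k^d$ points $x\in\N^d$ have coordinate sum between $n_k/2$ and $n_k$. The probability that none of them has a mark of level $k$ is at most $e^{-ck}$. Almost surely, such a marked point therefore exists for all large $k$. If $n$ is its coordinate sum, then
\[
v_n(0)\ge\frac{n_k-u(0)}n\ge1-\frac{u(0)}n .
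\]
This gives $\limsup_nv_n(0)\ge1$.
\end{proof}

\section{Connection with last-passage percolation}\label{sec:lpp}

For deterministic transitions, $nv_n(0)$ is the point-to-level last-passage time with step set $I$. Building on \cite{RSY}, Theorem 2.4 of \cite{GRS} proves that $v_n(0)$ converges when the field is ergodic under $G$ and belongs to the class $\mathcal L$. This means that the $g_a$ are integrable and that, for all $a\in I$ and $b\in I\setminus\{0\}$,
\[
\limsup_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \max_{x\in G,\,|x|\le n}\ \frac1n\sum_{0\le k\le\varepsilon n}|g_a(x+kb)|=0\qquad\text{almost surely.}
\]
Bounded fields are in $\mathcal L$. For bounded payoffs that are i.i.d.\ only across states, the existence of the limit value thus already follows from \cite{GRS}. What Theorem~\ref{thm:main} adds in that case is the $0$-optimal strategy and the uniform value.

Within $\mathcal L$, formula \eqref{eq:V} is a version of \cite[Theorem 7.2]{GRS}, and the family $h$ of Lemma~\ref{lem:dual} corresponds to the minimizing cocycle of \cite[Theorem 3.2]{GRS}. For unbounded fields, the usual criteria for membership in $\mathcal L$ combine moments with mixing \cite{RSY,JNR}. Hypothesis \eqref{H} is one-sided and involves no mixing. For example, Theorem~\ref{thm:main} gives the point-to-level law of large numbers, with a possibly infinite limit, for all stationary non-negative weights and all finite step sets. With random transitions, $nv_n$ is no longer a maximum over paths, and the results just cited do not apply.

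Covariant Busemann functions and the associated infinite geodesics are constructed for general step sets in \cite{GJR}. The plays of Theorem~\ref{thm:stationary} answer a different question. They need not be geodesics, but their average payoff is the optimal one.

\section{Perspectives}\label{sec:persp}

We close with three questions that are not settled here.
\begin{enumerate}
\item Does Theorem~\ref{thm:stationary} hold for random transitions? Step~1 of its proof inverts the transition operators, which is no longer possible in general.
\item For oriented PMDPs with i.i.d.\ payoffs, can a $0$-optimal strategy be pure, stationary and covariant at once? Under \eqref{H} and with a finite value, our two theorems give pathwise $0$-optimal strategies with any two of these properties.
\item Which conditions allow the laws $q_a$ to depend on the environment? Our argument relies on the commutation of the operators $P_a$, which then fails.
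\end{enumerate}

\end{document}
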